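\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm,bottom=3cm,left=3cm,right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conject}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Edge density, random graphs, and minimum-time consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ``definitive consensus conjecture'' asserts that exact average consensus can be reached in $D$ linear iterations on a graph of diameter $D$. It is known to fail on a specially designed graph. We ask whether it holds on a typical graph, and prove the following for the random graph $G(N,p)$, with high probability and for any fixed $\varepsilon>0$. The conjecture holds when $p\ge(1+\varepsilon)\ln\ln N/\ln N$, and thus for almost all graphs. This density is optimal up to a polylogarithmic factor: for $\sqrt{(2+\varepsilon)\ln N/N}\le p\le(\ln N)^{-106}$, the diameter is two and exactly three iterations are needed. The conjecture also fails at average degree $N^{\alpha}$, for every fixed $\alpha\in(0,1)$ whose reciprocal is not an integer. At these degrees it fails even if each agent may store and broadcast $N^{\gamma}$ real numbers, for some $\gamma=\gamma(\alpha)>0$. Finally, the conjecture becomes true again in a narrow window just below the threshold for diameter two.
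\end{abstract}

\section{Introduction}

Averaging over a network is a basic step in distributed estimation, optimization and learning. Constant weights generally give the average only in the limit, but time-varying weights chosen in advance can give it exactly after finitely many steps. Such schemes have been built from spanning trees \cite{Ko,Geo}, from the Laplacian spectrum \cite{Kib}, and from stochastic matrices with positive diagonals \cite{HSJ}. They are now used in decentralized optimization, where the network is often designed together with the weights \cite{JNUY,NJYU}.

When the network is given, no scheme can be faster than its diameter. Georgopoulos \cite{Geo} conjectured that the diameter can always be attained. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} disproved this with a graph on ten nodes, and proved it for distance-regular graphs. They called the least possible number of steps the consensus number, and asked how it relates to other graph parameters. Both of their results rest on special structure. The counterexample uses pairs of nodes joined by a unique shortest path, and the positive result uses a matrix with very few distinct eigenvalues.

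In this paper, we study networks without such structure, namely Erd\H{o}s--R\'enyi random graphs. We are not aware of earlier work deciding the conjecture on them. We find that the answer depends on the edge density.

Section \ref{sec:setting} states the problem and recalls earlier work. Section \ref{sec:lower} contains our main result: if the average degree $d$ is at least $\ln^4N$ and $d^{T-1}\le N/(\ln N)^{106}$, then with high probability no choice of real weights reaches consensus in $T$ steps. This range includes graphs in which any two non-adjacent nodes are joined by $N^{1-o(1)}$ disjoint shortest paths.

In Section \ref{sec:upper}, we construct schemes with two and three steps. In Section \ref{sec:number}, we combine the bounds. They determine the consensus number of random graphs of diameter two outside a polylogarithmic range of densities, and they refute the conjecture at degree $N^\alpha$, $0<\alpha<1$, whenever $1/\alpha$ is not an integer.

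\section{Problem setting and previous results}\label{sec:setting}

\subsection{Problem setting}

Let $G$ be a connected undirected graph on a set $V$ of $N$ nodes, with diameter $D(G)$.

\begin{defn}
A real $N\times N$ matrix $A$ \emph{complies} with $G$ if $A_{ij}=0$ for all distinct non-adjacent $i,j$. The \emph{consensus number} $c(G)$ is the least $T$ for which compliant matrices satisfy
$A^{(T)}\cdots A^{(1)}=\frac1N\1\1^{\top}$.
\end{defn}

\begin{conject}[definitive consensus conjecture, \cite{Geo}]
Every connected graph satisfies $c(G)=D(G)$.
\end{conject}

Our lower bound covers a larger class of schemes. In a \emph{linear protocol with $w$ registers}, each agent has a state in $\RR^w$, which is initially a linear function of its input. At each step, it replaces its state by a linear function of its own state and those of its neighbors. At the end, it outputs a linear function of its state, which must equal the average of the inputs. All these functions may depend on the agent, the step and the whole graph.

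A \emph{$q$-random} set contains each element independently with probability $q$. The graph $G(N,p)$ has a $p$-random edge set, and we write $d=Np$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

\subsection{Previous results}

Gathering and redistributing along a spanning tree gives $D(G)\le c(G)\le 2D(G)$ \cite{Geo}. The counterexample in \cite{HJOV} has $D=2$ and $c=3$. Faber \cite{Fab} posed the same factorization problem, and noted that a protocol which is not of this form needs only two steps on every graph of diameter two.

We use the following theorem of Bollob\'as \cite{Bol}. For fixed $D\ge2$ and $p\le1/2$, the graph $G(N,p)$ has diameter $D$ w.h.p.\ if
\begin{equation}\label{eq:diam}
d^{D}/N-2\ln N\to+\infty\quad\text{and}\quad d^{D-1}/N-2\ln N\to-\infty .
\end{equation}

The closest lower bounds concern the minrank of random graphs \cite{ABGMM,GRW}. They use the fact that a matrix of very low rank has few parameters. This is not available here, since our factors may have rank proportional to $N$, and as many parameters as the graph has edges. Several of our tools come from elsewhere. Lemma \ref{lem:sparse} and the count in Lemma \ref{lem:shrink} adapt the fragmentation method of \cite{ALWZ,PP}. Lemma \ref{lem:rules} combines the zero-pattern argument of \cite{RBG} with Littlestone's algorithm \cite{Lit}, which we use as in \cite{ABDMNY,BPS}. Random sampling of constraints is in the spirit of \cite{Cla}.

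\section{The diameter lower bound is not tight on sparse random graphs}\label{sec:lower}

We prove the following bound. The densities at which it exceeds the diameter are worked out in Section \ref{sec:number}.

\begin{thm}\label{thm:main}
Let $T\ge2$ and $w\ge1$ be integers, which may depend on $N$. If
\[
d\ge\ln^4N\qquad\text{and}\qquad d^{T-1}\le \frac{N}{(w\ln N)^{106}},
\]
then w.h.p.\ no linear protocol with $w$ registers reaches average consensus on $G(N,p)$ in $T$ steps.
\end{thm}

Here is the plan. A protocol yields vectors $a_i$ and $b_j$, supported on random sets, with $\ip{a_i}{b_j}=1$. If the linear structure behind these vectors had a short description, it could not be tailored to the graph. We could then move most $a_i$ onto a fresh random set, and most $b_j$ onto a disjoint one, while keeping their inner products, which is absurd. To obtain a short description, we repeatedly describe a small sample of the vectors and use it to halve the number of edges on which the solution depends.

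\subsection{Reduction to inner products}

Put $L=\lceil w\ln N\rceil$ and $\lambda=L^{15}$, so that $\lambda^7d^{T-1}=o(N)$. All implied constants are absolute. Let $W=(\RR^w)^V$. For a subspace $K\subseteq W$ and $X\subseteq V$, let $K(X)$ consist of the vectors of $K$ that vanish outside $X$.

Let $I$ be a copy of $V$, whose elements we call \emph{sinks}. Let $J$ be a uniformly random set of $\lceil6\lambda^7d\rceil$ nodes, called \emph{sources}. With $\rho=6p$ and $\rho'=\lambda^{-7}$, we have
\begin{equation}\label{eq:sizes}
1\le\rho N\le|J|/\lambda^7,\qquad 1\le\rho'N\le|I|/\lambda^7 .
\end{equation}
The \emph{seed} of a sink $i$ is $O_i=\{i\}$. The seed $O_j$ of a source $j$ is the ball of radius $T-2$ around it. For a set $Z$ of pairs of nodes and $k\in I\sqcup J$, let $\Gamma_k(Z)$ be the set of nodes outside $O_k$ that are joined to $O_k$ by a pair in $Z$.

By breadth-first search, expose all pairs with an endpoint within distance $T-3$ of $J$ (none if $T=2$). This determines the seeds. Let $G_0$ be the set of edges found, and $\omega_0$ the set of the other edges of $G$. Add to $\omega_0$ a fresh $p$-random subset of the exposed pairs, and call the result $\omega$. Conditionally on the exploration, $\omega$ is a $p$-random set of pairs.

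W.h.p.\ the following hold.
\begin{enumerate}[(P1)]
\item $|G_0|\le N$, and every node lies in at most $\ln N$ seeds. In particular, a pair contributes to at most $2\ln N$ of the sets $\Gamma_k$.
\item If $Z$ is $q$-random with $q\le6p$, then $\Gamma_k(Z)$ can be coupled inside a $\rho$-random set for $k\in I$, and inside a $\rho'$-random set for $k\in J$.
\item Every node is within distance $T-1$ of at most $|J|/\lambda^7$ sources.
\end{enumerate}
Indeed, w.h.p.\ all degrees are at most $d(1+3\ln^{-3/2}N)$. As $T\le\ln N$, a ball of radius $r\le T$ then has at most $2d^r$ nodes. This gives the bound on $|G_0|$. It also gives (P2), because nodes enter $\Gamma_k(Z)$ independently, each with probability at most $q|O_k|$. The number of sources in a given ball is hypergeometric. Its mean $\mu$ is $o(1)$ for radius $T-2$, and $o(|J|/\lambda^7)$ for radius $T-1$. It is at least $s$ with probability at most $\mu^s/s!$, and a union bound gives the remaining claims.

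Suppose now that a protocol exists. Let $b_j\in W$ be the state at time $T-1$ when the input is $N$ at $j$ and zero elsewhere. Let $a_i\in W$ represent the output of $i$ as a linear function of the state at time $T-1$. Then
\[
\ip{a_i}{b_j}=1\qquad(i\in I,\ j\in J).
\]
Let $a_i^0$ be the restriction of $a_i$ to $O_i\cup\Gamma_i(G_0)$, and define $b_j^0$ likewise. These restrictions have $O(NL)$ nonzero entries in total, and
\[
a_i-a_i^0\in W(\Gamma_i(\omega_0)),\qquad b_j-b_j^0\in W(\Gamma_j(\omega_0)).
\]
Each statement below about sinks has a \emph{mirror} statement about sources. It is obtained by exchanging $I,a,x$ with $J,b,y$, and primed symbols with unprimed ones.

\subsection{Random sets and short descriptions}

A \emph{$\rho$-sprinkling} $R$ is the union of $h$ independent $\rho$-random sets of nodes, where $h$ is uniform in $\{0,\dots,\lambda-1\}$. If $\psi$ is an increasing set function with values in $[0,m]$, and $X$ is an independent $\rho$-random set, then telescoping gives
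\begin{equation}\label{eq:tele}
\EE\,[\psi(R\cup X)-\psi(R)]\le m/\lambda .
\end{equation}
Our first lemma says that the vectors of a subspace which fit in a random set are generated by vectors that are sparse outside a somewhat larger random set.

\begin{lem}\label{lem:sparse}
Fix a subspace $K\subseteq W$ and a set $H\subseteq V$. Let $R^*$ be the union of $\lceil\log_2N\rceil$ independent $8\rho$-random sets. Let $U$ be the span of the vectors of $K$ that are nonzero on at most $30\ln N$ nodes outside $H\cup R^*$. If $X$ is an independent $\rho$-random set, then $K(H\cup X)\subseteq U$ with probability at least $1-N^{-7}$.
\end{lem}

\begin{proof}
Let $K_m(H;X)$ be the span of the vectors of $K(H\cup X)$ that are nonzero on at most $m$ nodes outside $H$. Let $B$ be $8\rho$-random. Choose at most $N^2$ such vectors spanning $K_m(H;X\cup B)$, as a function of $X\cup B$ only. Given $X\cup B$, its elements lie outside $B$ independently, each with probability at most $1/8$. Hence a chosen vector has more than $m/2$ nodes outside $H\cup B$ with probability at most $2^m8^{-m/2}=2^{-m/2}$. Therefore
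\[
K_m(H;X)\subseteq K_{m/2}(H\cup B;X)
\]
except with probability $N^22^{-m/2}$. Apply this for $m=N,N/2,\dots$ as long as $m>30\ln N$, each time with a new set $B$, which is then added to $H$.
\end{proof}

We next limit what a few real numbers can tell about $\omega$. A \emph{description of size $\ell$}, with $\ell\le N^4$, consists of $\ell$ real numbers and $\ell$ integers between $0$ and $N^2$. A \emph{decoder} is an algorithm that knows the exploration but not $\omega$. It receives a set of pairs and a description. It accesses the real numbers only through $N^{O(1)}$ adaptive \emph{tests}, each asking whether a polynomial of degree $N^{O(1)}$ vanishes at them.

A decoder can compute ranks, kernels, sums, intersections and projections of affine spaces in dimension $N^{O(1)}$. It finds pivots by testing minors, and represents the results by quotients of minors. It can apply a bounded number of such operations in succession, each to polynomially many spaces, since the degrees remain polynomial. We only use finitely many decoders, all of this form.

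\begin{lem}\label{lem:rules}
There are $\exp(O(\ell\ln^2N))$ rules, each answering a test as a function of the tests asked so far, with the following property. For every point of $\RR^\ell$ and every sequence of $N^{O(1)}$ tests, one of the rules gives all the correct answers.
\end{lem}

\begin{proof}
Let $\Delta=N^{O(1)}$ bound the degrees. For nonempty $P\subseteq\RR^\ell$, let $h(P)$ be the largest depth of a complete binary tree of tests in which every leaf is reached by a point of $P$. Consider such a tree of depth $h$. To each leaf, associate a point reaching it, and the product of the polynomials found to be nonzero on the way. This product is nonzero at its own point. It vanishes at the point of any leaf that branches off on the zero side. In lexicographic order the evaluation matrix is thus triangular, so the products are linearly independent. Hence $2^h\le(h\Delta+1)^\ell$, which gives $h(\RR^\ell)=O(\ell\ln N)$.

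Let $P$ be the set of points consistent with the answers so far. A test splits $P$ into two parts, one of which is empty or has a smaller value of $h$. Predict the answer corresponding to the other part. This makes $O(\ell\ln N)$ mistakes. A rule consists of the list of times at which the prediction is reversed.
\end{proof}

From now on, $\zeta$ denotes a $2p$-random set of pairs, independent of everything else.

\begin{lem}\label{lem:compare}
Fix a decoder that outputs a number $\nu(Z)$ on input $Z$. W.h.p., $\omega$ is such that the following holds with probability at least $0.9$ over $\zeta$. For every description of size $\ell\ge N$ under which adding a pair always increases $\nu$ by an amount in $[0,2L]$,
\[
\nu(\omega\cup\zeta)\le\EE\,\nu(Z)+L^4\ell,\qquad\text{where $Z$ is $6p$-random.}
\]
\end{lem}

\begin{proof}
Put $\Omega=\omega\cup\zeta$, which is $q$-random with $q\le3p$. Order the pairs, and define
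\[
\Delta_e=\nu(\Omega_{<e}\cup\{e\}\cup Z_{>e})-\nu(\Omega_{<e}\cup Z_{>e}),\qquad
Y=\frac1{2L}\sum_e(\1_{e\in\Omega}-6p)\Delta_e .
\]
We have $\nu(\Omega)-\nu(Z)=\sum_e(\1_{e\in\Omega}-\1_{e\in Z})\Delta_e$, and $\Delta_e$ does not depend on whether $e\in Z$. So, for each fixed $\Omega$ and description, $2L\,\EE_ZY=\nu(\Omega)-\EE\,\nu(Z)$.

Now fix the integers of the description and a rule from Lemma \ref{lem:rules}. Compute the $\Delta_e$ in order, answering the tests by the rule and truncating the results to $[0,2L]$. Each simulated $\Delta_e$ depends only on $Z$ and $\Omega_{<e}$. Since $q(e^x-1)\le6px$ on $[0,1]$, the simulated $Y$ satisfies $\EE\,e^Y\le1$.

Let $Y^*$ be the maximum over the $M=\exp(O(\ell\ln^2N))$ simulations. It dominates $Y$ for every description as in the statement. By Markov's inequality, $\EE_Ze^{Y^*}\le Me^N$ except with probability $e^{-N}$ over $\Omega$. Jensen's inequality then gives $\EE_ZY\le\ln M+N$. A union bound over $\ell$ completes the proof.
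\end{proof}

The next lemma is the one that removes edges. Attach at most $L^3$ real variables to each pair of nodes. Let $\cL$ be an affine space of assignments to these variables, with direction space $\cD$. We write $\cL(Z)$ and $\cD(Z)$ for their elements that vanish outside $Z$, and $\xi|_Z$ for an assignment $\xi$ set to zero outside $Z$.

\begin{lem}\label{lem:shrink}
Fix a decoder. W.h.p., $\omega$ has the following property, for all $\cL$, all $\theta\subseteq\omega$ with $\cL(\theta)\neq\emptyset$, and all $f\ge N+|\theta|/\lambda$. Suppose that, with probability at least $1/2$ over $\zeta$,
\begin{enumerate}[(a)]
\item $\xi|_\theta\in\cD$ for all $\xi$ in a subspace of $\cD(\theta\cup\zeta)$ of codimension at most $f$, and
\item for every $\theta_1\subseteq\theta$ with $\cL(\theta_1)\ne\emptyset$, the decoder computes $\cL(\theta_1\cup\zeta)$ from $\theta_1\cup\zeta$ and some description of size at most $f$.
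\end{enumerate}
Then $\cL(\theta_1)\neq\emptyset$ for some $\theta_1\subseteq\theta$ with $|\theta_1|\le L^7f$.
\end{lem}

\begin{proof}
Take a minimal $\theta_1\subseteq\theta$ with $\cL(\theta_1)\ne\emptyset$. For $e\in\theta_1$, the projection of $\cL(\theta_1)$ on the variables of $e$ misses the origin. So some linear function $\phi_e$ of these variables equals $1$ on $\cL(\theta_1)$.

With probability at least $1/4$, both (a) and (b) hold and $|\theta\cap\zeta|\le8p|\theta|\le f/L^3$. Consider then the $\xi\in\cD(\theta_1\cup\zeta)$ that lie in the subspace of (a) and vanish on $\theta\cap\zeta$. They form a subspace of codimension at most $2f$. They satisfy $\xi|_\theta\in\cD(\theta_1)$, so every $\phi_e$ vanishes on them. Hence, as functions on $\cD(\theta_1\cup\zeta)$, the $\phi_e$ are spanned by at most $2f$ of them.

Append these to the description, which now has size $O(L^3f)$. Consider the points of $\cL(\theta_1\cup\zeta)$ at which they equal $1$. Every $\phi_e$ equals $1$ on this set, and the set contains $\cL(\theta_1)$. Thus $\theta_1$ consists exactly of the pairs on which no point of this set vanishes. An extended decoder therefore recovers $\theta_1$ from $\theta_1\cup\zeta$, with probability at least $1/4$.

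It remains to exclude this when $m=|\theta_1|>L^7f$. Let $\mathcal F_m(Z)$ be the family of $m$-element subsets of $Z$ that the extended decoder can output from $Z$ and a description of size at most $m/L^3$. By Lemma \ref{lem:rules}, $|\mathcal F_m(Z)|\le2^{m/2}$. For $Z\supseteq\theta_1$ we have $\Pr[\theta_1\cup\zeta=Z]=(2p)^{-m}\Pr[\zeta=Z]$. Consequently,
\[
\EE_\omega\sum_{\theta_1\subseteq\omega,\ |\theta_1|=m}\Pr_\zeta\,[\theta_1\in\mathcal F_m(\theta_1\cup\zeta)]
=p^m(2p)^{-m}\,\EE\,|\mathcal F_m(\zeta)|\le2^{-m/2}.
\]
Summing over $m\ge N$, we find that w.h.p.\ none of these probabilities reaches $1/4$.
\end{proof}

We now fix the graph and $\omega$ so that (P1)--(P3) hold, together with the conclusions of Lemmas \ref{lem:compare} and \ref{lem:shrink} for the decoders described below. All further randomness is auxiliary.

\subsection{Simplifying a solution}

Given sets $I^*\subseteq I$ and $J^*\subseteq J$ of \emph{active} sinks and sources, write
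\[
\sigma(u)=(\ip{u}{b_j})_{j\in J^*},\qquad \sigma'(u')=(\ip{a_i}{u'})_{i\in I^*}.
\]

\begin{prop}\label{prop:structure}
There exist active sets with $|I^*|=(1-o(1))|I|$ and $|J^*|=(1-o(1))|J|$, node sets $H,H'$, subspaces $U_s,U'_s\subseteq W$ for $1\le s\le t$ with $t\le3L$, vectors $x_i,y_j$ for active $i,j$, and a set $\theta\subseteq\omega_0$ with $|\theta|\le N\lambda^3$, such that the following statements and their mirrors hold.
\begin{enumerate}[(S1)]
\item $|H|\le L^2\lambda\rho N$, every $U_s$ is orthogonal to every $U'_r$, and $\ip{x_i}{y_j}=1$.
\item $x_i-a_i^0\in W(H\cup\Gamma_i(\theta))$ and $x_i-a_i\in\sum_sU_s(H\cup\Gamma_i(\omega_0))$.
\item Each $U_s$ has a basis of vectors $u$ that are nonzero on at most $30L$ nodes outside $H$, and for which $\sigma(u)$ has at most $30L\lambda^2$ nonzero entries.
\item For all $X\subseteq V$ and $u\in U_s(H\cup X)$, the vector $\sigma(u)$ has at most $\lambda^2(|H|+|X|)$ nonzero entries.
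\end{enumerate}
\end{prop}

\begin{proof}
Start with all indices active, $t=0$, $H=H'=\emptyset$, $x_i=a_i$, $y_j=b_j$ and $\theta=\omega_0$. We show that, as long as $|\theta|>N\lambda^3$, one round can halve $|\theta|$ and preserve (S1)--(S4). A round increases $t$ by one, adds $O(\lambda\rho N)$ nodes to $H$ and discards $O(\lambda^5\rho N)$ sources, with mirror bounds for $H'$ and the sinks. There are at most $3L$ rounds, so \eqref{eq:sizes} gives the claimed sizes.

\medskip\noindent\emph{Step 1: the new subspaces.}
Let $S=S_1\cup S_2$ be the union of two independent $(1/\lambda)$-random subsets of $J^*$. Choose $S'\subseteq I^*$ in the same way. Let $K$ be the space of all $u\in W$ such that
\[
u\perp U'_1+\dots+U'_t,\qquad u\perp y_j\ \ (j\in S),\qquad
u|_{H'}\in\mathrm{span}\{(x_k-x_l)|_{H'}:k,l\in S'\}.
\]
Draw a $\rho$-sprinkling $R$. Apply Lemma \ref{lem:sparse} to $K$ and $H\cup R$, obtaining $R^*$ and a subspace $U_{t+1}\subseteq K$. Put $H_+=H\cup R\cup R^*$.

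Then define $K'$ in the mirror way, but using $U_1+\dots+U_{t+1}$ and $H_+$. From it, obtain $R'$, $U'_{t+1}$ and $H'_+$. The orthogonality in (S1) is preserved. By (S2), we have $\ip{u}{y_j}=\sigma(u)_j$ whenever $u$ lies in $K$ or in some $U_s$.

\medskip\noindent\emph{Step 2: discarding indices.}
Discard each source $j$ for which $y_j|_{H_+}$ is not in the affine hull of the vectors $y_k|_{H_+}$, $k\in S_1$. Given $H_+$, this discards at most $\lambda(w|H_+|+1)$ sources on average. Indeed, reveal $S_1$ in order. A source outside the current hull is sampled with probability $1/\lambda$, and at most $w|H_+|+1$ such sources can be sampled.

For $X\subseteq V$, let $\Err(X)$ be the set of remaining sources $j$ such that $\sigma(u)_j\ne0$ for some $u\in K(H_+\cup X)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:err}
|\Err(X)|\le\lambda^2|X|\qquad\text{for all }X\subseteq V.
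\end{equation}
Subtract from each remaining $y_j$ an affine combination of the $y_k$, $k\in S_1$, to get a vector $\hat y_j$ that vanishes on $H_+$. For $u\in K(H_+\cup X)$ we have $\sigma(u)_j=\ip{u}{\hat y_j|_X}$, and this is zero for $j\in S_2$. So $j\in\Err(X)$ implies that $\hat y_j|_X$ is outside the span of those indexed by $S_2$. For $|X|=m\ge1$, there are at most $N^m(N+1)^{wm}$ choices of $X$ and of a subspace spanned by some of the $\hat y_j|_X$. These choices do not depend on $S_2$. If more than $\lambda^2m$ of the vectors lie outside such a subspace, then $S_2$ misses them all with probability at most $e^{-\lambda m}$. A union bound proves \eqref{eq:err}.

Discard also each $j$ with $\Pr[j\in\Err(X)]>\lambda^{-3}$, where $X$ is $\rho$-random. By \eqref{eq:err}, there are at most $\lambda^5\rho N$ of them. Treat the sinks in the mirror way. Note that \eqref{eq:err} gives (S3) and (S4) for $U_{t+1}$, for $H_+$ and for every larger set.

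\medskip\noindent\emph{Step 3: fixing the random choices.}
For each sink $i$ and each pair with exactly one endpoint in $O_i$, introduce $w$ variables, viewed as a vector located at the other endpoint. For an assignment $\xi$, let $\xi[i]\in W$ be the sum of these vectors. Do the same for the sources. By (P1), each pair carries at most $2L$ variables.

We need two quantities. First, let $Y_i(X)$ be the space of assignments $\xi$ to the variables of $i$ on $\theta$ such that $\xi[i]\in K+W(H\cup X)$. Put
\[
\delta_i(\zeta)=\dim Y_i(R\cup\Gamma_i(\zeta))-\dim Y_i(R).
\]
Second, let $\pi$ be the quotient map of $W$ by $U_{t+1}+W(H_+)$. Its kernel on $K$ is $U_{t+1}$, because $K(H_+)\subseteq U_{t+1}\subseteq K$. Put
\[
\nu_i(Z)=\dim\pi\big(K(H\cup R\cup\Gamma_i(Z))\big).
\]
Let $\delta(\zeta)$ and $\nu(Z)$ be the sums of these quantities and their mirrors over the remaining indices.

The space $K$ is independent of $R$ and $R^*$, and the mirror statement holds for $K'$. So (P2) and \eqref{eq:tele} give $\EE\,\delta(\zeta)\le2L|\theta|/\lambda$. Similarly, (P2) and Lemma \ref{lem:sparse} give $\EE\,\nu(Z)=o(1)$ for $6p$-random $Z$. By Markov's inequality, we can fix the choices of Step 1 so that \eqref{eq:err}, the announced bounds on added nodes and discarded indices, and their mirrors all hold, and so that
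\begin{equation}\label{eq:fixed}
\EE_\zeta\,\delta(\zeta)=O(L|\theta|/\lambda),\qquad
\EE_Z\,\nu(Z)\le1,\qquad
w\sum_{k\in S\sqcup S'}|\Gamma_k(\theta)|=O(L|\theta|/\lambda).
\end{equation}

From here on, $i$ and $j$ range over the remaining indices, and only their variables are kept. Let $\cL$ be the set of assignments $\xi$ for which there exist $u_i\in U_{t+1}$ and $u'_j\in U'_{t+1}$ with
\begin{align}
&x_i+u_i-a_i^0-\xi[i]\in W(H\cup R),\qquad y_j+u'_j-b_j^0-\xi[j]\in W(H'\cup R'),\label{eq:L1}\\
&\sigma(u_i)_j+\sigma'(u'_j)_i=0\qquad\text{for all }i,j.\label{eq:L2}
\end{align}
This is an affine space, and $\cL(\theta)\neq\emptyset$ by (S2). As $U_{t+1}\perp U'_{t+1}$, equation \eqref{eq:L2} says that $\ip{x_i+u_i}{y_j+u'_j}=1$. We now verify the two conditions of Lemma \ref{lem:shrink}.

\medskip\noindent\emph{Step 4: condition (b).}
Let the description list the following:
\begin{itemize}
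\item the index sets and node sets above, and all $a_i^0$ and $b_j^0$;
\item the vectors $x_k$, $k\in S'$, outside $H$, and the vectors $y_k$, $k\in S$, outside $H'$;
\item the bases in (S3) outside $H$ (outside $H_+$ for $U_{t+1}$), with their values of $\sigma$ on the remaining and the sampled sources, and the mirror data.
\end{itemize}
Recall that $\sigma(U_{t+1})$ vanishes on $S$. By (S3) and \eqref{eq:fixed}, this description has size
$\ell=O(L|\theta|/\lambda+NL^3\lambda^2)$.

By Step 2, the elements of $x_i+K$ are exactly the vectors
\[
x=z+\sum_{k\in S'}\alpha_kx_k
\]
such that $z|_{H'}=0$, $\sum_k\alpha_k=1$, $\ip{z}{y_l}=0$ for $l\in S$, and
\[
\ip{z}{u'}+\sum_{k\in S'}\alpha_k\sigma'(u')_k=\sigma'(u')_i
\]
for every basis vector $u'$ of $U'_1,\dots,U'_t$. Since $z$ vanishes on $H'$, this system in $(z,\alpha)$ involves only described numbers. The decoder can also compute $x$ outside $H$ from $(z,\alpha)$. The mirror system describes the elements $y=z'+\sum_{l\in S}\beta_ly_l$ of $y_j+K'$, with $z'|_{H_+}=0$. Expanding the inner product gives
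\begin{equation}\label{eq:pair}
\ip{x}{y}=1+\ip{z}{z'} .
\end{equation}

Using the homogeneous systems, a decoder computes $\nu(Z)$ for any $Z$. This function is increasing, with increments at most $2L$. So Lemma \ref{lem:compare} gives, with probability at least $0.9$,
\begin{equation}\label{eq:nu}
\nu(\omega\cup\zeta)=O(f_0),\qquad\text{where } f_0=L^5|\theta|/\lambda+NL^7\lambda^2 .
\end{equation}

Let $Z=\theta_1\cup\zeta$ be as in (b). For each $i$, the decoder computes the affine space of all $(z,\alpha)$ and values of the variables of $i$ on $Z$ such that $x-a_i^0-\xi[i]\in W(H\cup R)$. On this space, $\pi(x)$ ranges over an affine space of dimension $\nu_i(Z)$. The latter contains $\pi(x_i)$, since $\cL(Z)\ne\emptyset$. We append the $\nu_i(Z)$ coordinates of $\pi(x_i)$ to the description. The decoder then imposes $\pi(x)=\pi(x_i)$, which means that $x\in x_i+U_{t+1}$. It does the same for the sources.

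On these smaller spaces the right side of \eqref{eq:pair} has no bilinear part, because $U_{t+1}\perp U'_{t+1}$. So the equations $\ip{z}{z'}=0$, one for each $(i,j)$, are affine. They are equivalent to \eqref{eq:L2}. Solving them and projecting on $\xi$ gives $\cL(Z)$. Thus (b) holds with size $O(f_0)$ whenever \eqref{eq:nu} does.

\medskip\noindent\emph{Step 5: condition (a).}
For $\xi\in\cD(\theta\cup\zeta)$, choose $u_i\in U_{t+1}$ and $u'_j\in U'_{t+1}$, linearly in $\xi$, that satisfy \eqref{eq:L2} and the homogeneous form of \eqref{eq:L1}. We impose three sets of linear conditions on $\xi$, together with their mirrors.

First, the variables of $i$ in $\xi|_\theta$ form an element of $Y_i(R\cup\Gamma_i(\zeta))$. We require this element to lie in $Y_i(R)$, at a total cost of $\delta(\zeta)$ in codimension. We can then choose $v_i\in K$, linearly in $\xi$, with $v_i-(\xi|_\theta)[i]\in W(H\cup R)$. It follows that
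\begin{equation}\label{eq:v}
v_i\in K(H\cup R\cup\Gamma_i(\theta)),\qquad u_i-v_i\in K(H\cup R\cup\Gamma_i(\zeta)).
\end{equation}

Second, we require $v_i\in U_{t+1}$. This costs at most $\nu(\theta)\le\nu(\omega\cup\zeta)$.

Third, we require the numbers $E_{ij}=\sigma(v_i)_j+\sigma'(v'_j)_i$ to vanish. Let $Q(Z)$ be the set of $(i,j)$ with $j\in\Err(\Gamma_i(Z))$ or $i\in\Err'(\Gamma_j(Z))$. By \eqref{eq:v}, the matrix $E$ is supported on $Q(\theta)$. By \eqref{eq:L2} we also have $E_{ij}=\sigma(v_i-u_i)_j+\sigma'(v'_j-u'_j)_i$, so $E$ is supported on $Q(\zeta)$ as well. The cost is therefore at most $|Q(\theta)\cap Q(\zeta)|$. By \eqref{eq:err}, $|Q(\theta)|\le2L\lambda^2|\theta|$. By (P2) and Step 2, each $(i,j)$ lies in $Q(\zeta)$ with probability at most $2\lambda^{-3}$. So the expected cost is at most $4L|\theta|/\lambda$.

Under these conditions, the vectors $v_i,v'_j$ show that $\xi|_\theta\in\cD$. By \eqref{eq:fixed}, \eqref{eq:nu} and Markov's inequality, (a) and (b) hold together with probability at least $1/2$, for a constant multiple $f$ of $f_0$.

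Lemma \ref{lem:shrink} now gives $\theta_1\subseteq\theta$ with $\cL(\theta_1)\ne\emptyset$ and
\[
|\theta_1|=O(L^7f_0)=O(|\theta|/L^3+N\lambda^3/L)\le|\theta|/2 .
\]
Take $u_i,u'_j$ corresponding to a point of $\cL(\theta_1)$. By \eqref{eq:L1} and (S2), $u_i\in U_{t+1}(H_+\cup\Gamma_i(\theta))$. So replacing $x_i,y_j,H,H',\theta$ by $x_i+u_i$, $y_j+u'_j$, $H_+,H'_+,\theta_1$ preserves (S1)--(S4).
\end{proof}

\subsection{Separating the supports}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the objects of Proposition \ref{prop:structure}. In $W\times\RR^{I^*}\times\RR^{J^*}\times\RR$, with unit vectors $e_i$ and $e_j$, define
\begin{align*}
\mathcal A&=\mathrm{span}\big\{(x_i,e_i,0,1),\ (u,0,-\sigma(u),0)\ :\ i\in I^*,\ u\in\textstyle\sum_sU_s\big\},\\
\mathcal B&=\mathrm{span}\big\{(y_j,0,e_j,-1),\ (u',-\sigma'(u'),0,0)\ :\ j\in J^*,\ u'\in\textstyle\sum_sU'_s\big\}.
\end{align*}
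These spaces are orthogonal by (S1) and (S2). Put
\[
C_0=(\mathcal B+W(H'))^\perp,\qquad C=\mathcal A+C_0,\qquad C'=C^\perp,\qquad C'_0=(C+W(H))^\perp .
\]
Then $\mathcal A\subseteq C\subseteq\mathcal B^\perp$, so $\mathcal B\subseteq C'$. The codimension of $C_0$ in $C$ is at most $w|H'|$, and that of $C'_0$ in $C'$ is at most $w|H|$. By (S2) and (S3), a description of size $O(NL\lambda^3)$ gives $\mathcal A+W(H)$ and $\mathcal B+W(H')$, and hence $C_0$ and $C'_0$.

Write $\bar u$ for $u$ set to zero on $H$. Let $\cK$ be the space of all $(z,\gamma)$, with $\gamma\in\RR^{I^*}$ and $z=(x,\bar u_1,\dots,\bar u_t)$, where $u_s\in U_s$ and
\begin{equation}\label{eq:lift}
\Big(x,\ \gamma,\ -\sum_s\sigma(u_s),\ \sum_i\gamma_i\Big)\in C .
\end{equation}
Define $\cK_0$ in the same way from $C_0$. It has codimension at most $w|H'|$ in $\cK$. By (S3), a decoder computes $\cK_0$ from a description of size $O(NL\lambda^3)$. We view $z$ as a vector with $w(t+1)$ coordinates at each node.

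\medskip\noindent\emph{Claim.} Let $X$ be a $\lambda^2\rho$-random set of nodes. With probability $1-o(1)$, there are at least $|I|/2$ sinks $i$, each with an element $(z_i,e_i)\in\cK$ and a set $F_i\subseteq O_i\cup\Gamma_i(G_0\cup\omega_0)$, such that $z_i$ is supported on $X\cup F_i$ and $\sum_i|F_i|\le N\lambda^4$.

\medskip
To prove the claim, we maintain a node set $X$, a set $\eta\subseteq\omega_0$, and elements $(z_i,e_i)\in\cK$ such that $z_i-z_i^0$ is supported on $X\cup\Gamma_i(\eta)$, where $z_i^0=(a_i^0,0,\dots,0)$. By (S2), we can start with $X=\emptyset$, $\eta=\omega_0$, and $a_i$ as the first component of $z_i$.

While $|\eta|>NL^{10}\lambda^3$, do the following. Discard the sinks with $|\Gamma_i(\eta)|>2L^3|\eta|/|I|$, of which there are at most $|I|/L^2$. Let $\cK_1\subseteq\cK$ be spanned by $\cK_0$ and the remaining $(z_i,e_i)$. At most $w|H'|\le L^3|I|/\lambda^6$ of these vectors are needed. So, modulo the coordinates at $X$, the space $\cK_1$ has a description of size at most
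\[
f=L^5|\eta|/\lambda+NL^2\lambda^3 .
\]
Draw a $\rho$-sprinkling $R$. Attach variables to the pairs as in Step 3, now $w(t+1)$ for each remaining sink. This makes at most $L^3$ per pair. Let $\cL$ consist of the assignments for which every $(z_i^0+\xi[i],e_i)$ lies in $\cK_1$, modulo the coordinates at $X\cup R$. Then $\cL(\eta)\neq\emptyset$, and condition (b) of Lemma \ref{lem:shrink} holds, with $\eta$ in the role of $\theta$.

For condition (a), let $Y_i(B)$ be the space of assignments to the variables of $i$ on $\eta$ such that $(\xi[i],0)\in\cK_1$, modulo the coordinates at $X\cup B$. As for the first condition in Step 5, (a) holds with codimension
\[
\sum_i\big(\dim Y_i(R\cup\Gamma_i(\zeta))-\dim Y_i(R)\big).
\]
By (P2) and \eqref{eq:tele}, the mean of this sum is at most $L^3|\eta|/\lambda$. Hence, with probability at least $1-2/L^2$ over $R$, it is at most $f$ with probability at least $1/2$ over $\zeta$. Since $L^7f\le|\eta|/2$, Lemma \ref{lem:shrink} then lets us halve $|\eta|$, while adding $R$ to $X$.

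There are at most $3L$ rounds, and they all succeed with probability $1-O(1/L)$. The final $X$ lies in a union of $3L\lambda$ independent $\rho$-random sets, and so can be coupled inside a $\lambda^2\rho$-random set. Taking $F_i=O_i\cup\Gamma_i(G_0\cup\eta)$ proves the claim.

\medskip
The mirror claim holds for $C'$ and a $\lambda^2\rho'$-random set $X'$. Choose the objects of the claim as a function of $X$ alone, and those of its mirror as a function of $X'$ alone. Now couple $X$ and $X'$ so that they are \emph{disjoint}: independently, each node goes to $X$ with probability $\lambda^2\rho$, to $X'$ with probability $\lambda^2\rho'$, and otherwise to neither. With probability $1-o(1)$, both claims hold, $|X|\le L\lambda^2\rho N$ and $|X'|\le L\lambda^2\rho'N$.

By \eqref{eq:lift}, for at least $|I||J|/4$ pairs $(i,j)$ we obtain vectors
\[
(\tilde x_i,e_i,r_i,1)\in C,\qquad(\tilde y_j,r'_j,e_j,-1)\in C^\perp,
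\]
with $\tilde x_i\in W(X\cup F_i)$ and $\tilde y_j\in W(X'\cup F'_j)$. We exclude three kinds of pairs, using \eqref{eq:sizes} each time.
\begin{itemize}
\item Given $X$, a node lies in $X'$ with probability at most $2\lambda^2\rho'$. So, on average, at most $2\lambda^6\rho'N\le2|I|/\lambda$ sinks have $F_i\cap X'\ne\emptyset$. The mirror bound holds for $F'_j\cap X$.
\item By (P3), at most $N\lambda^4|J|/\lambda^7$ pairs have $F_i\cap F'_j\ne\emptyset$.
\item By (S4), at most $3L\lambda^2\big(|I|(|H|+|X|)+N\lambda^4\big)$ pairs have $(r_i)_j\ne0$. The mirror bound holds for $(r'_j)_i$.
\end{itemize}
Since $|I|=N$ and $|J|\ge\lambda^7$, only $o(|I||J|)$ pairs are excluded, with probability $1-o(1)$. For any other pair, $\tilde x_i$ and $\tilde y_j$ have disjoint supports. The inner product of the two displayed vectors is then $-1$, although they lie in $C$ and $C^\perp$. This contradiction proves the theorem.
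\end{proof}

\begin{remark}
Theorem \ref{thm:main} also applies to protocols whose input, update and output maps are differentiable rather than linear. Differentiating along one trajectory gives a linear protocol with the same number of registers.
\end{remark}

\section{Random graphs for which the diameter lower bound is tight}\label{sec:upper}

Both of our constructions first compress the inputs into partial sums, fewer than the degree. Each node then recovers all the partial sums from generic combinations held by its neighbors, as in linear network coding.

\begin{lem}\label{lem:decode}
Let $s_1,\dots,s_r$ be linear functions of the inputs that add up to the sum of the inputs. Suppose that, at some step, each node $v$ can form any linear combination of a subset $P_v$ of them. Suppose also that every node has distinct neighbors $v_1,\dots,v_r$ with $s_h\in P_{v_h}$ for all $h$. Then average consensus can be reached one step later.
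\end{lem}

\begin{proof}
For each node, the determinant of the coefficients used by $v_1,\dots,v_r$ is a nonzero polynomial in these coefficients. Choose real values at which none of these polynomials vanishes. Each node can then express every $s_h$, and hence the average, as a combination of the states of its neighbors.
\end{proof}

Consider a bipartite graph with parts of sizes $r\le m$, whose edges appear independently with probability at least $q$. By Hall's theorem, the probability that no matching covers the first part is at most
\begin{equation}\label{eq:hall}
\sum_{s=1}^r\binom rs\binom m{s-1}e^{-qs(m-s+1)} .
\end{equation}
Adding edges cannot increase $c(G)$, so it suffices to prove the next two results at the smallest density they allow.

\begin{thm}\label{thm:two}
Fix $\varepsilon>0$. If $p\ge(1+\varepsilon)\ln\ln N/\ln N$, then $c(G(N,p))\le2$ w.h.p.
\end{thm}

\begin{proof}
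Split the nodes into three classes of nearly equal size, ordered cyclically. Split each class into as few groups as possible of size at most $k=\lceil(1+\varepsilon/2)/p\rceil$. The partial sums are the sums over the groups. At the first step, a node may combine the sums of those groups of the preceding class to which it is completely adjacent.

Fix a node $i$ and a class, and condition on the edges at $i$. Except with probability $o(1/N)$, the node $i$ has $m=(1+o(1))pN/3$ neighbors in the next class. The number $r$ of groups in the fixed class then satisfies $m-r=\Omega(pN)$. The events that a given neighbor is completely adjacent to a given group involve disjoint sets of edges. Each has probability at least $q=p^k$, also when the group contains $i$. Moreover,
\[
k\ln(1/p)\le\frac{1+\varepsilon/2}{1+\varepsilon}\ln N+\ln\ln N ,
\]
so $q(m-r)\ge N^{\Omega(1)}$. Thus \eqref{eq:hall} is at most $\sum_{s\ge1}(N^2e^{-q(m-r)})^s=o(1/N)$. The matchings for the three classes use disjoint sets of neighbors, so a union bound and Lemma \ref{lem:decode} complete the proof.
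\end{proof}

\begin{prop}\label{prop:three}
Fix $\varepsilon\in(0,1/2)$. If $p^2N\ge(3/2+\varepsilon)\ln N$, then $c(G(N,p))\le3$ w.h.p.
\end{prop}

\begin{proof}
Fix $r=\lceil1.2\ln N/p\rceil$ nodes, called hubs. W.h.p.\ every other node is adjacent to a hub, and we assign it to one. At the first step, each hub adds its input to those of its assigned nodes. At the second step, each other node combines the sums of its adjacent hubs.

Condition on the edges at a node $i$. Except with probability $o(1/N)$, it has $m=(1+o(1))pN$ neighbors that are not hubs, and then $r\le0.8m$. Apply \eqref{eq:hall} with $q=p$. A term with $s\le\varepsilon m/4$ is at most
\[
m^{2s-1}N^{-s(3/2+\varepsilon/3)}\le N^{-1/2}N^{-s(1/2+\varepsilon/4)} .
\]
The other terms are at most $4^me^{-\varepsilon pm^2/20}$, and $pm\to\infty$. So the sum is $o(1/N)$, and Lemma \ref{lem:decode} applies.
\end{proof}

\section{The consensus number of a random graph}\label{sec:number}

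We can now compare the consensus number with the diameter as the density decreases.

\begin{cor}\label{cor:phases}
Fix $\varepsilon\in(0,1/4)$ and let $G=G(N,p)$. The following hold w.h.p.
\begin{enumerate}[(I)]
\item If $p\ge(1+\varepsilon)\ln\ln N/\ln N$, then $c(G)=D(G)\le2$.
\item If $\sqrt{(2+\varepsilon)\ln N/N}\le p\le(\ln N)^{-106}$, then $D(G)=2$ and $c(G)=3$.
\item If $(3/2+\varepsilon)\ln N\le p^2N\le(2-\varepsilon)\ln N$, then $c(G)=D(G)=3$.
\item If $d=N^\alpha$, where $\alpha\in(0,1)$ is fixed and $1/\alpha$ is not an integer, then $D(G)=D:=\lceil1/\alpha\rceil$ and $c(G)>D$. Moreover, $D$ steps do not suffice with $w\le N^\gamma$ registers, for any fixed $\gamma<(1-(D-1)\alpha)/106$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (I) follows from Theorem \ref{thm:two}, since $c\ge D$ and a complete graph has $c=1$. The other diameters are given by \eqref{eq:diam}. The upper bounds in (II) and (III) come from Proposition \ref{prop:three}. The lower bounds in (II) and (IV) come from Theorem \ref{thm:main} with $T$ equal to the diameter.
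\end{proof}

Taking $p=1/2$ in (I) shows that the definitive consensus conjecture holds for almost all graphs. Parts (I)--(IV) show that its validity is not monotone in the density: as $p$ decreases, it is true, false, true, and false again.

It was suggested in \cite{HJOV} that the consensus number might be tied to the number of edge-disjoint shortest paths of maximum length. Part (II) shows that having very many such paths does not ensure $c=D$. At $p=(\ln N)^{-106}$, any two non-adjacent nodes are joined by $(1+o(1))N/(\ln N)^{212}$ of them.

\section{Conclusion}

We have shown that the diameter can be attained on almost all graphs, but that on sparser random graphs the failure found in \cite{HJOV} is typical. Among random graphs of diameter two, the change occurs between the densities $(\ln N)^{-106}$ and $(1+o(1))\ln\ln N/\ln N$. At degree $N^\alpha$ with $1/\alpha$ not an integer, even a small polynomial number of registers does not help.

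Several questions remain open. Our results are asymptotic, and we have not optimized the exponent $106$. We expect the true threshold to be of order $\ln\ln N/\ln N$. Theorem \ref{thm:main} does not improve on the diameter when $d^{D-1}$ is within a polylogarithmic factor of $N$, and it does not cover bounded degrees. Finally, for $D\ge3$ in Corollary \ref{cor:phases}(IV), we only know that the consensus number lies between $D+1$ and $2D$.

\end{document}
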